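# Stochastic quasi-Newton methods with vanishing regularization: escape of the iterates and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanishing Tikhonov regularization steers gradient methods to the least-norm solution of a convex problem. We ask whether it does the same in the cyclic regularized stochastic quasi-Newton (CR-SQN) method of Yousefian, Nedić and Shanbhag. Let the stepsize, the matrix shift and the regularization parameter decay as $k^{-a}$, $k^{-b}$ and $k^{-c}$, where $a>3c+b$, $a+b+c<1$ and $b\le c$. We show that the method selects the least-norm solution on every problem if and only if $a>4c+b$. Both explicit tunings proposed for the method violate this condition. Under one of them, the iterates on a fixed planar problem go to infinity with positive probability, although they start at the least-norm solution. The same construction gives the exact worst-case error in objective value, which is $\Theta(k^{-\min\{c,a-3c\}})$ for a constant shift. It also shows that the known exponent $1/5$ cannot be improved within the range of the existing convergence theory. All lower bounds concern the matrices that the BFGS rule actually generates.

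## I. INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^n} f(x):=\mathsf E[F(x,\xi)],\tag{1}$$

where $f$ is convex and smooth but may have many minimizers. A classical way to single one out is to add the term $\frac\mu2\|x\|^2$. As $\mu\to0$, the regularized minimizer tends to the least-norm solution $x^\dagger$ of (1) [2]. Stochastic approximation inherits this property. With stepsizes of order $k^{-q}$ and regularization of order $k^{-c}$, its iterates converge to $x^\dagger$ in mean square whenever $0<c<q$ and $q+c<1$ [3].

Stochastic quasi-Newton methods multiply the sampled gradient by a matrix learned from earlier steps [4]–[6]. To treat merely convex objectives, Yousefian, Nedić and Shanbhag [1] combined the regularized BFGS rule of [5] with vanishing regularization:

$$x_{k+1}=x_k-\gamma_k\,(B_k^{-1}+\delta_k\mathbf I)\,(\nabla F(x_k,\xi_k)+\mu_kx_k).\tag{CR-SQN}$$

They took $\gamma_k,\delta_k,\mu_k$ of order $k^{-a},k^{-b},k^{-c}$, proved that $f(x_k)$ converges to the optimal value, and derived the rate $O(k^{-1/5})$. Later variants change the matrices or the sample sizes. They reach the rate $O(k^{-1/3+\epsilon})$ [7] and a comparable sample complexity [8].

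**Motivation:** The analysis in [1] leaves open where the iterates go. That paper describes its sequence as converging to a solution, but its theorems concern objective values only. Positive definite scaling does not move the regularized minimizer, so one might expect convergence to $x^\dagger$. The analysis also uses only eigenvalue bounds on $B_k$, so one might expect the exponent $1/5$ to be an artifact of the proof. To our knowledge, neither expectation has been examined.

**Contributions:** We show that both expectations are wrong. We work in the range $a>3c+b$, $a+b+c\le1$ on which the proofs in [1] rely.

1. For $b\le c$ and $a+b+c<1$, the method selects $x^\dagger$ on every problem exactly when $a>4c+b$ (Corollary 1). The rate analysis in [1, Lemma 5] assumes the opposite inequality.
2. For $b<c$ and $a<4c+b$, the iterates escape to infinity at a polynomial rate with positive probability. One planar problem serves for all these tunings (Theorem 2).
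3. We determine the worst-case objective error when $a\ge3c+2b$, which includes every constant shift. On the boundary $a+b+c=1$, the upper bound requires a large enough $\gamma_0$. The best exponent over the whole range is exactly $1/5$ (Theorem 3).

The upper bounds are short consequences of a recursion in [1]; the lower bounds are the new part. By [3], deleting $B_k^{-1}$ restores convergence to $x^\dagger$ whenever $a+b+c<1$, so the BFGS matrices cause the failure.

Informally, the iterate fluctuates across a flat valley. The direction favored by $B_k^{-1}$ tilts in step with these fluctuations, and this turns them into a steady drift along the valley. Noise-induced drift along a manifold of equilibria is known from [9], and has been studied for stochastic gradient descent [10] and Adam [11]. Here it must be derived from the secant updates and shown to overcome the regularization for all time. We use perturbed Lyapunov functions [12] and an exponential drift bound in the manner of Hajek [13].

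Section II describes the algorithm and the test problem. Section III contains the analysis, Section IV applies it to specific tunings, and Section V concludes.

**Notation:** We write $f^*$ for the optimal value, $f_k(x)=f(x)+\frac{\mu_k}2\|x\|^2$, and $x_k^*$ for the minimizer of $f_k$. The symbol $\mathsf E_k$ denotes expectation given $\xi_0,\dots,\xi_{k-1}$, and $\{t\}$ is the fractional part of $t$. The relation $\asymp$ means that a ratio stays between positive constants.

## II. OUTLINE OF THE ALGORITHM AND THE TEST PROBLEM

**Assumption 1.** Each $F(\cdot,\xi)$ is convex and continuously differentiable, $\nabla f$ is $L$-Lipschitz, and (1) has a solution. The samples $\xi_k$ are i.i.d. For all $x$, we have $\mathsf E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

**Assumption 2.** For some $\gamma_0,\delta_0,\mu_0>0$,

$$\gamma_k=\frac{\gamma_0}{(k+1)^a},\qquad \delta_k=\frac{\delta_0}{(k+1)^b},\qquad \mu_k=\frac{\mu_0}{(\lfloor k/2\rfloor+1)^c},$$

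where $c>0$, $b\ge0$, $a>3c+b$ and $a+b+c\le1$.

We set

$$\alpha_k=\gamma_k\delta_k\mu_k,\qquad \eta_k=\gamma_k/\mu_k,\qquad \Lambda=\lim_{k\to\infty}k\alpha_k\in(0,\infty].$$

If $a+b+c<1$, then $\Lambda=\infty$. Otherwise, $\Lambda>1$ holds for large enough $\gamma_0$.

Fix $\rho\in(0,1)$, a point $x_0$, and a symmetric $B_0\succeq\rho\mu_0\mathbf I$. Write

$$H_k=B_k^{-1}+\delta_k\mathbf I,\qquad g_k=\nabla F(x_k,\xi_k)+\mu_kx_k,\qquad s_k=x_{k+1}-x_k.$$

For odd $k$, the method keeps $B_{k+1}=B_k$. For even $k$, it sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\rho\mu_k\mathbf I,\tag{2}$$

where $y_k=\nabla F(x_{k+1},\xi_k)-\nabla F(x_k,\xi_k)+(1-\rho)\mu_ks_k$.

If $s_k=0$, we skip the update, whereas [1] perturbs $\mu_k$ or redraws the sample. This case does not occur on the escaping trajectories constructed below.

**Property 1** ([1, Lemmas 1 and 2]). Let Assumptions 1 and 2 hold.

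(a) We have $B_{k+1}\succeq\rho\mu_k\mathbf I$ for all $k$, and $B_{k+1}s_k=y_k+\rho\mu_ks_k$ for even $k$.

(b) There are $C$ and $k_0$, depending only on $L,\nu,\rho$ and the tuning, such that for $k\ge k_0$,

$$\mathsf E_k[f_{k+1}(x_{k+1})]-f^*\le(1-\alpha_k)(f_k(x_k)-f^*)+\tfrac12\alpha_k\mu_k\|x^\dagger\|^2+C\eta_k^2.\tag{3}$$

The hypothesis of [1, Lemma 2] is $(L+\mu_k)^2\gamma_k((\rho\mu_{k-1})^{-1}+\delta_k)^2\le\delta_k\mu_k$. It holds for large $k$ because $a>3c+b$.

Our test problem uses a randomly shifted staircase. Put

$$Z(t)=(2\ln2)\,2^{-\{t\}},\qquad S(v,U)=v\,Z(\log_2|v|+U),\qquad S(0,U)=0,$$

where $U$ is uniform on $[0,1)$. The factor $Z(\log_2|v|+U)$ lies in $[\frac12,2]$ and has mean one. Its law does not depend on $v$, and we write $Z$ for a variable with this law.

The function $S(\cdot,U)$ is nondecreasing. For $v\ne0$, it is locally constant except where $\log_2|v|+U$ is an integer, and there it changes by a factor of two. We smooth the jumps by setting

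$$\tilde S(v,U)=\frac12\int_{-1}^1S(v+t\ell(v),U)\,dt,\qquad \ell(v)=\exp(-1/|v|),\quad \ell(0)=0.$$

Finally, let $\phi$ be the Huber function: $\phi(t)=t^2/2$ for $|t|\le1$, and $\phi(t)=|t|-\frac12$ otherwise.

**Definition 1.** Let $r=\sqrt\rho/256$, $p=r^2$ and $\tau\in[0,1]$. For $x=(u,v)\in\mathbb R^2$, define

$$F_\tau(x,\xi)=\tau\phi(u+2)+\begin{cases}\zeta(\Theta u+v)&\text{with probability }1-p,\\[2pt] p^{-1}\int_0^v\tilde S(\phi'(t),U)\,dt&\text{with probability }p.\end{cases}$$

Here $\zeta$ is a uniform sign, $\Theta$ is uniform on $[-r,3r]$, and all choices are independent. We call the two kinds of sample *linear* and *staircase*.

**Lemma 1.** The problem $F_\tau$ satisfies Assumption 1 with $L=1$ and with $\nu$ depending only on $\rho$. Its objective is $f(u,v)=\phi(v)+\tau\phi(u+2)$. Thus $f^*=0$ and $\|x^\dagger\|\le2$, with $x^\dagger=0$ when $\tau=0$.

*Proof.* Since $|\ell'|<1$, each map $v\mapsto v+t\ell(v)$ with $|t|\le1$ is increasing. Hence $\tilde S(\cdot,U)$ is nondecreasing. It is continuous at $v\ne0$, being an average over a continuously varying interval. It is continuous at $0$ because $|\tilde S(v,U)|\le4|v|$.

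Every sample is therefore convex and continuously differentiable, with uniformly bounded gradient. The formula for $f$ and unbiasedness follow from $\mathsf E\zeta=0$ and $\mathsf E\tilde S(v,U)=v$. ∎

## III. CONVERGENCE ANALYSIS

### A. Upper bounds

**Theorem 1** [Convergence above the threshold]. Let Assumptions 1 and 2 hold.

(a) If $\Lambda>1$, then

$$\mathsf E f(x_k)-f^*=O(k^{-\min\{c,\,a-3c-b\}}),\qquad \mathsf E\|x_k\|^2=O(1+k^{4c+b-a}).$$

The constants depend on the problem only through upper bounds on $L,\nu,\|x^\dagger\|$.

(b) If $a>4c+b$ and $a+b+c<1$, then $\mathsf E\|x_k-x^\dagger\|^2\to0$.

*Proof.* (a) Put $D_k=\mathsf E f_k(x_k)-f^*$ and $\kappa=\min\{c,a-3c-b\}<1$. By Property 1(a), each $D_k$ is bounded in terms of the stated data. Since $\eta_k^2/\alpha_k\asymp k^{-(a-3c-b)}$, relation (3) gives

$$D_{k+1}\le(1-\alpha_k)D_k+C\alpha_kk^{-\kappa}.$$

For large $k$, we have $1/k\le\alpha_k\le1$. If $D_k\le Mk^{-\kappa}$ and $M\ge C/(1-\kappa)$, then

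$$D_{k+1}\le Mk^{-\kappa}(1-\kappa/k)\le M(k+1)^{-\kappa}.$$

Thus $D_k=O(k^{-\kappa})$. Both claims follow, since $D_k=(\mathsf Ef(x_k)-f^*)+\frac{\mu_k}2\mathsf E\|x_k\|^2$.

(b) By the proof of (a), $D_k/\mu_k$ is bounded. Also, $\mu_k/\mu_{k+1}=1+o(\alpha_k)$ and $\eta_k^2=o(\alpha_k\mu_k)$. Dividing (3) by $\mu_{k+1}$ yields

$$\frac{D_{k+1}}{\mu_{k+1}}\le(1-\alpha_k)\frac{D_k}{\mu_k}+\alpha_k\left(\tfrac12\|x^\dagger\|^2+o(1)\right).$$

As $\sum\alpha_k=\infty$, we obtain $\limsup D_k/\mu_k\le\frac12\|x^\dagger\|^2$. Strong convexity of $f_k$ and $f(x_k^*)\ge f^*$ give

$$\mathsf E\|x_k-x_k^*\|^2\le 2D_k/\mu_k-\|x_k^*\|^2.$$

The claim follows from $x_k^*\to x^\dagger$ [2]. ∎

### B. The BFGS matrices on the test problem

In Sections III-B to III-D, we consider $F_\tau$ under Assumption 2 with $b\le c$. Define

$$\varepsilon_k=\mu_k\delta_k,\qquad \chi_k=\varepsilon_k+\frac{\eta_k}{\varepsilon_k},\qquad R_k=k^{\frac12\min\{4c+b-a,\;c-b\}}.$$

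We drop the index $k$ when it is clear. The sequences $\mu,\eta,\varepsilon,\chi$ decay polynomially. Comparing exponents gives

$$\begin{gathered}\frac1k=O(\alpha),\qquad \alpha=\mu\eta\varepsilon,\qquad \eta=o(\mu\varepsilon),\qquad \eta=o(\mu\delta^2),\\ \mu^2=O(\chi),\qquad \eta\le\varepsilon\chi\le\chi^2,\qquad (\mu R)^2\asymp\frac\eta\chi,\qquad \mu R^2=O(1).\end{gathered}\tag{4}$$

We first analyze the *idealized run*, in which $S$ replaces $\tilde S$. Its sampled gradients are still monotone and unbiased, so Property 1(a) remains valid. We return to the actual run at the end of Lemma 5.

We observe the run at odd times $k$. A subscript $+$ denotes time $k+2$, and $\Delta$ denotes the change from $k$ to $k+2$. Both steps of this cycle use the same matrix $B_k$.

The mean rotation of the step direction will be described by

$$\Phi(\theta,z)=(1-p)\,\mathsf EJ(\Theta,\theta)+p\,\mathsf EJ\!\left(-\frac p{zZ},\theta\right),\qquad J(\varrho,\theta)=\frac{\varrho-\theta}{1+\varrho\theta},$$

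for $|\theta|\le16r$ and $z\in[r/2,2r]$. All first arguments of $J$ here lie in $[-4r,4r]$. On this range, $-\partial_\theta J$ and $\partial_\varrho J$ belong to $[\frac12,2]$, and $|J-(\varrho-\theta)|\le1300r^3$. Consequently, $\Phi$ is smooth and

$$-\partial_\theta\Phi\in[\tfrac12,2],\qquad 0<\partial_z\Phi\le16r^2,\qquad |\Phi-(r-\theta)|<r/8.$$

We may therefore fix $z_*\in[7r/8,9r/8]$ with $\Phi(z_*,z_*)=0$, and set

$$\beta=-\frac{\partial_z\Phi}{\partial_\theta\Phi}(z_*,z_*)\in(0,\tfrac12].$$

For $x_k=(u,v)$, put

$$w=\mu u+\tau,\qquad z=-v/w,\qquad d=z-z_*,\qquad \sigma=\eta/w,\qquad \bar u=u-z_*v.$$

Two constants $\lambda\in(0,1]$ and $d_0\in(0,r/8]$ will be chosen later. We consider only times at which $\tau\le\lambda\mu_kR_k$.

**Definition 2.** The state at an odd time $k$ is *good* if the following hold.

(a) The step $s_{k-1}$ is a nonzero multiple of $\mathbf t=(\theta,1)^T$ with $|\theta|\le16r$. With $\mathbf n=(1,-\theta)^T$,

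$$B_k\mathbf t=(\mu\theta,m)^T,\qquad \mathbf n^TB_k^{-1}\mathbf n\le\delta_{k+1}/2,$$

where either $m=\mu$ (a *flat* state) or $m\ge1/(\mu\delta^2)$ (a *stiff* state).

(b) We have $u\ge\lambda R$, $|d|\le d_0$ and $f_k(x_k)\le2$.

Constants $C$, and those in $O(\cdot)$, now depend only on $\rho$ and the tuning. Constants in $O_\lambda(\cdot)$, the terms $o(1)$ and the meaning of "large $k$" may also depend on $\lambda$ and $d_0$. All estimates are uniform in $\tau$ and in the good state.

In a good state at a large time, (4) gives

$$\mu u\le w\le2\mu u\le4\sqrt\mu,\qquad \sigma^2=O(\eta\chi/\lambda^2),\qquad \sigma^2\le\eta,\qquad \mu\sigma^2\le\eta\chi.\tag{5}$$

For $i=k,k+1$, we have $\gamma_iH_i=O(\eta)$ and $g_i=O(1)$. During the cycle, $x$ thus changes by $O(\eta)$, $w$ by $O(\mu\eta)$, and $z$ by $O(\sigma)$. In particular, $u>0$, $-1<v<0$ and $z\in[r/2,2r]$ throughout the cycle.

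Let $\varrho$ be the ratio of the first entry of $g_{k+1}$ to the second. For a linear and a staircase sample, respectively,

$$\varrho=\Theta+O(w),\qquad\qquad \varrho=-\frac p{z_{k+1}(Z+p\mu_{k+1})}=-\frac p{zZ}+O(\sqrt\chi).\tag{6}$$

In both cases $|\varrho|\le4r$.

**Lemma 2** [Invariance of the matrix structure]. If the state at a large time $k$ is good, then condition (a) of Definition 2 holds at time $k+2$. The new state is stiff with conditional probability $O(\eta)$.

If the state at time $k$ is flat, then $\Delta\theta=O(\varepsilon)$ and

$$\mathsf E_k\Delta\theta=\hat\varepsilon\left(\Phi(\theta,z)+O(\sqrt\chi+w)\right)\quad\text{for some }\hat\varepsilon\in[\varepsilon/2,2\varepsilon].\tag{7}$$

*Proof.* Write $\delta'=\delta_{k+1}$, $j=\mu/m\le1$ and $\mathbf q=(1,-j\theta)^T$. The matrix $B_k^{-1}-\mathbf t\mathbf t^T/(\mathbf t^TB_k\mathbf t)$ is positive semidefinite and annihilates $B_k\mathbf t$. Hence

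$$B_k^{-1}=\frac{\mathbf t\mathbf t^T}{m+\mu\theta^2}+h\,\mathbf q\mathbf q^T,\qquad 0\le h(1+j\theta^2)^2=\mathbf n^TB_k^{-1}\mathbf n\le\frac{\delta'}2.\tag{8}$$

*The new direction.* We have $H_{k+1}(\varrho,1)^T=W\mathbf t+(P,Q)^T$, where

$$W=\frac{1+\theta\varrho}{m+\mu\theta^2},\qquad (P,Q)^T=\delta'(\varrho,1)^T+h(\varrho-j\theta)\mathbf q.$$

Here $|P|\le14r\delta'$ and $|Q-\delta'|\le160r^2\delta'\le\delta'/8$. It follows that $|P/Q|\le16r$ and $Q/W\le2m\delta$.

The new slope $\theta_+=(W\theta+P)/(W+Q)$ is a convex combination of $\theta$ and $P/Q$. Therefore

$$|\theta_+|\le16r,\qquad |\Delta\theta|\le64r\min\{1,m\delta\}.\tag{9}$$

*The transverse bound.* In both flat and stiff states, (9) gives $(\Delta\theta)^2/m\le2^{12}r^2\varepsilon\delta$ and $j|\theta\Delta\theta|\le2^{10}r^2\varepsilon$. By (8) and $2^{14}r^2=\rho/4$,

$$\mathbf n_+^TB_k^{-1}\mathbf n_+\le\frac{(\Delta\theta)^2}m+\frac{\delta'}2(1+j|\theta\Delta\theta|)^2\le\frac{\delta'}2\left(1+\frac{\rho\varepsilon}4\right).$$

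At step $k+1$, the first two terms of (2) sum to $\mathbf n_+\mathbf n_+^T/(\mathbf n_+^TB_k^{-1}\mathbf n_+)$. Indeed, both matrices annihilate $s_{k+1}$ and map $B_k^{-1}\mathbf n_+$ to $\mathbf n_+$. Since $\mathbf I\succeq\mathbf n_+\mathbf n_+^T/(1+\theta_+^2)$, we obtain

$$\frac1{\mathbf n_+^TB_+^{-1}\mathbf n_+}\ge\frac2{\delta'}\left(1-\frac{\rho\varepsilon}4\right)+\frac{\rho\mu_{k+1}}{1+\theta_+^2}\ge\frac2{\delta'}+\frac{\rho\mu}4\ge\frac2{\delta_{k+3}}.$$

The last step uses $k\varepsilon\to\infty$.

*The new curvature.* The $u$-derivative of each sample is constant along the step. By Property 1(a) and $\mu_{k+1}=\mu_{k+2}$, we have $B_+\mathbf t_+=(\mu_+\theta_+,m_+)^T$. Here $m_+=\mu_+$ unless step $k+1$ draws a staircase sample and crosses one of its jumps.

A staircase sample has $g_{k+1}=O(w)=O(|v|)$, so it changes $v$ by $O(\eta|v|)$. A crossing then requires $\log_2|v_{k+1}|+U$ to lie within $O(\eta)$ of an integer, which has probability $O(\eta)$. At a crossing, the sampled derivative changes by at least $|v|/4$. Thus $m_+\ge1/(C\eta)\ge1/(\mu_+\delta_+^2)$ by (4).

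*The flat case.* For $m=\mu$,

$$\Delta\theta=\frac{P-\theta Q}{W+Q}=\hat\varepsilon J(\varrho,\theta)+O(\varepsilon^2),\qquad \hat\varepsilon=\mu(1+\theta^2)\big(\delta'+h(1+\theta^2)\big).$$

Taking expectations and using (6) proves (7). ∎

### C. Drift inequalities

To first order, the slope $\theta$ relaxes toward $z_*+\beta d$. We measure its deviation by

$$e=\theta-z_*-\beta d,\qquad X=\frac\eta\varepsilon\cdot\begin{cases}e^2&\text{in a flat state},\\ 1&\text{in a stiff state}.\end{cases}$$

Note that $|e|\le\frac12$. We also put $\pi=\eta$ in a flat state and $\pi=\eta/\varepsilon$ in a stiff state.

**Lemma 3** [One-cycle estimates]. There is $C_0\ge2$, independent of $\lambda$ and $d_0$, such that every good flat state at a large time satisfies

$$\mathsf E_k\Delta(d^2)\le-\tfrac12\eta d^2+C_0\eta(e^2+\chi)+C_0\sigma^2,\tag{10}$$

$$\mathsf E_k\Delta(d^2)\ge\sigma^2/C_0-C_0\eta(d^2+e^2+\chi),\tag{11}$$

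$$\mathsf E_k\Delta\ln\bar u\ge\mu\eta\left(d^2/C_0-C_0(e^2+\chi)\right),\tag{12}$$

$$\mathsf E_k\Delta X\le-\eta e^2/C_0+C_0\eta(d^4+\chi+w^2).\tag{13}$$

Every good stiff state at a large time satisfies

$$\mathsf E_k\Delta(d^2)=O(\eta),\qquad \mathsf E_k\Delta\ln\bar u=O(\mu\eta),\qquad \mathsf E_k\Delta X\le-\pi/2.\tag{14}$$

In both cases,

$$\Delta d=O(\sigma),\quad \Delta\ln\bar u=O(\mu\sigma),\quad \Delta X=O(\chi),\quad \mathsf E_k(\Delta X)^2=O(\pi\chi).\tag{15}$$

*Proof.* For $i=k,k+1$, the matrix $H_i$ is known at time $k$, and

$$\mathsf E_kg_i=\mathsf E_k\nabla f_i(x_i)=w\left((1,-z)^T+O(\sqrt\chi)\right).\tag{16}$$

Hence $\mathsf E_k\Delta x=O(\eta w)$ and $\mathsf E_k\Delta w=O(\mu\eta w)$. From

$$\Delta d=-\frac{\Delta v+z\Delta w}{w_+}=-\frac{\Delta v+z\Delta w}w+O(\mu\sigma^2),$$

we get

$$\mathsf E_k\Delta d=-\mathsf E_k\Delta v/w+O(\mu\eta).\tag{17}$$

Moreover, $\bar u=u(1+O(\mu))$, so $w/\bar u\in[\mu/2,2\mu]$ and

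$$\Delta\ln\bar u=\Delta\bar u/\bar u+O(\mu^2\sigma^2).\tag{18}$$

Together with (5), these relations prove the first two claims in each of (14) and (15). Also, $\Delta X=O(\eta/\varepsilon)=O(\chi)$.

In a stiff state, Lemma 2 gives $\mathsf E_kX_+\le(\frac14+o(1))\eta/\varepsilon$. Furthermore, $(\Delta X)^2=O(\pi^2)=O(\pi\chi)$. This completes the stiff case.

Now let the state be flat. By (8),

$$\gamma_iH_i=\frac{\eta}{1+\theta^2}\mathbf t\mathbf t^T+O(\eta\varepsilon),\qquad i=k,k+1.$$

Put $\hat\eta=2\eta/(1+\theta^2)\in[\eta,2\eta]$. Since $\theta-z=e-(1-\beta)d$, relation (16) gives

$$\mathsf E_k\Delta x=\hat\eta w\left((1-\beta)d-e+O(\sqrt\chi)\right)\mathbf t+O(\eta\varepsilon w).\tag{19}$$

By (17), it follows that

$$\mathsf E_k\Delta d=\hat\eta\big(e-(1-\beta)d\big)+O(\eta\sqrt\chi).$$

With probability at least $\frac15$, both samples of the cycle are linear with $\zeta=1$. In that event, $|\Delta v|\ge\frac32\eta$, and so $|\Delta d|\ge\sigma$. Thus $\sigma^2/5\le\mathsf E_k(\Delta d)^2\le C\sigma^2$. Expanding $\Delta(d^2)=2d\,\Delta d+(\Delta d)^2$ and applying Young's inequality proves (10) and (11).

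Next, multiply (19) by $(1,-z_*)$, noting that $(1,-z_*)\mathbf t=\beta d+e$. Because $0<\beta\le\frac12$,

$$(\beta d+e)\left((1-\beta)d-e+O(\sqrt\chi)\right)\ge\tfrac\beta4d^2-C(e^2+\chi).$$

Combining this with (18) and $\mu\sigma^2\le\eta\chi$ proves (12).

Finally, the choice of $\beta$ gives $\Phi(z_*+\beta d,z_*+d)=O(d^2)$. By the mean value theorem, $\Phi(\theta,z)=-\psi e+O(d^2)$ for some $\psi\in[\frac12,2]$. Using (7) and $\mathsf E_k\Delta d=O(\eta)=O(\varepsilon\chi)$, we find

$$\mathsf E_k\Delta e=\hat\varepsilon\left(-\psi e+O(d^2+\sqrt\chi+w)\right),\qquad (\Delta e)^2=O(\varepsilon^2+\eta)=O(\varepsilon\chi).$$

Therefore

$$\mathsf E_k\Delta(e^2)\le-\varepsilon e^2/4+C\varepsilon(d^4+\chi+w^2).$$

Both the probability of becoming stiff and the relative change of $\eta/\varepsilon$ are $O(\eta)=O(\varepsilon\chi)$. Multiplying by $\eta/\varepsilon$ therefore gives (13). The same estimates give

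$$\mathsf E_k(\Delta X)^2=O\big((\eta/\varepsilon)^2(\varepsilon^2+\eta)\big)=O(\eta\chi).\qquad∎$$

### D. Persistence of good states

We use the following version of the drift argument in [13].

**Lemma 4.** Let $K$ be odd, and let $T$ be a stopping time with values in $\{K,K+2,\dots,\infty\}$. Let $Y_k$ be adapted, defined for odd $k\in[K,T]$, with $Y_K<1$. Suppose that for some $\kappa>0$ and every odd $k\in[K,T)$,

- $|\Delta Y|\le k^{-\kappa}\le\frac12$;
- $\mathsf E_k\Delta Y+k^\kappa\,\mathsf E_k(\Delta Y)^2\le0$ whenever $Y_k\ge1$.

Then $Y$ reaches $2$ by time $T$ with probability at most $\sum_{j\ge K}\exp(-j^\kappa/2)$.

*Proof.* If $Y$ reaches $2$, there is a time $j$ with $Y_j\in[1,\frac32]$ after which it reaches $2$ without falling below $1$.

Fix $j$, and stop the process $\exp(j^\kappa(Y_k-Y_j))$, $k\ge j$, at $T$ or when $Y_k<1$. The stopped process is a supermartingale, since $\exp(t)\le1+t+t^2$ for $|t|\le1$. By the maximal inequality, it reaches $\exp(j^\kappa/2)$ with probability at most $\exp(-j^\kappa/2)$. Summing over $j$ proves the claim. ∎

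We now fix $A=2C_0^2$ and $d_0=\min\{r/8,1/A\}$. An *entry state* at an odd time $K$ is a flat state satisfying condition (a) of Definition 2 and

$$|d|<d_0/2,\qquad 10\lambda R_K<u<20\lambda R_K.$$

**Lemma 5** [Persistence]. There is $\lambda>0$ such that the following holds for all large odd $K$ and all $N\in(K,\infty]$. Suppose that $\tau\le\lambda\mu_kR_k$ for $K\le k\le N$. Given any entry state at time $K$, with probability $1-O_\lambda(1/K)$ the actual run satisfies

$$u_k\ge\tfrac12\lambda R_k\qquad\text{for all }K\le k\le N.$$

*Proof.* For the idealized run, define

$$Y^{(1)}=\frac2{d_0^2}(d^2+AX),\qquad Y^{(2)}=f_k(x_k),$$

$$Y^{(3)}=3-\ln\frac{\bar u}{\lambda R}-\mu\left(\frac{d^2}A-AX\right).$$

In an entry state or a good state, $\tau\le\mu u$ gives

$$Y^{(2)}\le\tfrac32\mu u^2+o(1).\tag{20}$$

Since $\mu R^2=O(1)$, all three processes start below $1$ when $\lambda$ is small and $K$ is large. In particular, the entry state is good.

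Suppose the state at time $k$ is good and all three processes are below $2$ at time $k+2\le N$. Then the new state is good. Condition (a) follows from Lemma 2, and (b) follows from the three bounds and $\bar u=u(1+O(\mu))$.

Let $T$ be the first odd time $k\ge K$ at which one of the processes reaches $2$ or $k+2>N$. We check Lemma 4 for each process.

*The first process.* If $Y^{(1)}\ge1$, then $d^2\ge d_0^2/3$, because $X\le\chi=o(1)$. In a flat state, (10), (13) and the choice of $A,d_0$ give

$$\mathsf E_k\Delta(d^2+AX)\le\eta\left(-d^2/4+o(1)\right).$$

In a stiff state, the last term of (14) dominates. In both cases, (5) and (15) yield

$$\mathsf E_k\Delta Y^{(1)}\le-\pi/8,\qquad \mathsf E_k(\Delta Y^{(1)})^2=O_\lambda(\pi\chi).\tag{21}$$

*The second process.* Let $G_i=\nabla f_i(x_i)$ and

$$\Gamma=\mathsf E_k\sum_{i=k}^{k+1}\gamma_iG_i^TH_iG_i\ \ge\ \gamma\delta w^2.$$

If $Y^{(2)}\ge1$, then (20) gives $w^2\ge\mu/2$, and so $\Gamma\ge\alpha/2$.

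Step $i$ changes $Y^{(2)}$ by $-\gamma_iG_i^TH_ig_i+O(\eta^2)$, plus a nonpositive term of size $O(1/k)$ from the decrease of $\mu_i$. By the Cauchy–Schwarz inequality,

$$(\gamma_iG_i^TH_ig_i)^2\le C\eta\,\gamma_iG_i^TH_iG_i.$$

Since $\eta^2=o(\alpha)$, $1/k=O(\alpha)$ and $\alpha=O(\eta)$, we obtain

$$\mathsf E_k\Delta Y^{(2)}\le-\Gamma/2,\qquad \mathsf E_k(\Delta Y^{(2)})^2=O(\eta\Gamma).\tag{22}$$

*The third process.* In a flat state, combine (12), (11) and (13) with weights $1$, $\mu/A$ and $-\mu A$. The resulting coefficient of $e^2$ is nonnegative. The terms in $d$ sum to

$$\mu\eta\left(\frac{d^2}{2C_0}-2C_0^3d^4\right)\ge0.$$

The changes of $\ln R_k$ and $\mu_k$ contribute $O(1/k)=O(\mu\eta\chi)$. Hence

$$-\mathsf E_k\Delta Y^{(3)}\ge\mu\left(\frac{\sigma^2}{AC_0}-C\eta(\chi+w^2)\right).$$

If $Y^{(3)}\ge1$, then $u\le8\lambda R$ and $w\le9\lambda\mu R$. By (4),

$$w^2\le C\lambda^2\eta/\chi\le C\chi,\qquad \sigma^2\ge\frac{\eta\chi}{C\lambda^2}.$$

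These constants do not depend on $\lambda$. We fix $\lambda$ so small that $\mathsf E_k\Delta Y^{(3)}\le-\mu\eta\chi$.

In a stiff state, (14) gives $\mathsf E_k\Delta Y^{(3)}\le-\mu\pi$. Thus, whenever $Y^{(3)}\ge1$,

$$\mathsf E_k\Delta Y^{(3)}\le-\mu\pi\chi,\qquad \mathsf E_k(\Delta Y^{(3)})^2=O_\lambda(\mu^2\pi\chi).\tag{23}$$

In (21)–(23), the ratios of second moment to absolute drift are $O_\lambda(\chi)$, $O(\eta)$ and $O_\lambda(\mu)$. Before $T$, the increments are $O_\lambda(\sqrt\eta+\chi)$, $O(\eta)$ and $O(\mu)$. All six bounds decay polynomially, so Lemma 4 applies with a small fixed $\kappa$.

With probability $1-O_\lambda(1/K)$, every state at an odd time in $[K,N]$ is therefore good. The bound on $u_k$ at even times follows because one step changes $u$ by $o(u)$.

*Returning to the actual run.* Drive both runs with the same samples. They can separate at step $i$ only if it draws a staircase sample and $S\ne\tilde S$ at $v_i$ or $v_{i+1}$.

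During a cycle that starts in a good state, $|v|=O(\sqrt{\mu_i})$, so $3\ell(v)/|v|\le i^{-2}$. Separation thus requires $\log_2|v_i|+U$ or $\log_2|v_{i+1}|+U$ to lie within $i^{-2}$ of an integer.

Given the past, $V=\{\log_2|v_i|+U\}$ is uniform on $[0,1)$. Modulo one, the second quantity equals $V+\log_2(v_{i+1}/v_i)$. In the idealized run, $v_{i+1}/v_i=1+O(\eta)$ depends on $V$ only through the term $-\gamma_i(H_i)_{22}Z(V)/p$. The map $V\mapsto V+\log_2(v_{i+1}/v_i)$ therefore has derivative $1+O(\eta)$ on $(0,1)$.

Each of the two events has probability $O(i^{-2})$. Summing over $i\ge K$ completes the proof. ∎

**Lemma 6** [Reaching an entry state]. Let $x_0=0$ and let $B_0$ be diagonal. For every large odd $K$, there are $P_0,\tau_0>0$ such that, for all $\tau\in[0,\tau_0]$, the actual run is in an entry state at time $K$ with probability at least $P_0$.

*Proof.* First take $\tau=0$. We steer the run toward

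$$u^\circ=15\lambda R_K,\qquad v^\circ=-z_*\mu_Ku^\circ$$

using linear samples only. With $\operatorname{sign}0=1$, choose them as follows.

- For $k<K/2$, take $\Theta_k=0$ and $\zeta_k=\operatorname{sign}v_k$.
- For $K/2\le k<K$, take $\zeta_k=\operatorname{sign}(v_k-v^\circ)$. Choose $\Theta_k$ so that the first entry of $g_k$ is $0$ for even $k$ and $-\omega$ for odd $k$, where $\omega>0$ is fixed below.

Since $v^\circ\to0$ as $K\to\infty$, the second entry of $g_k$ has sign $\zeta_k$ and modulus at least $\frac12$. At even times, $g_k$ is parallel to the $v$-axis. By induction, (2) gives

$$B_{k+1}=\operatorname{diag}\big((B_k)_{11}+\rho\mu_k,\ \mu_k\big)\qquad(k\text{ even}).$$

Thus the state at time $K$ is flat with $\theta=0$. Since $K\varepsilon_K\to\infty$, we also have $(B_K)_{11}\ge\rho K\mu_K/2>2/\delta_{K+1}$.

In the first phase, $u_k=0$. Once $k$ is large, $|v_{k+1}|\le\max\{|v_k|,C\eta_k\}$, so $v_k$ is bounded independently of $K$. In the second phase, $v_k$ moves toward $v^\circ$ in steps of order $\eta_K$. Since $K\eta_K\to\infty$, we get $v_K=v^\circ+O(\eta_K)$.

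Also, $u_K=\omega\sum\gamma_k(H_k)_{11}$, where the sum is over odd $k\in[K/2,K)$. This sum does not depend on $\omega$, and it is at least a constant times $K\gamma_K\delta_K\ge1/(C\mu_K)$. We can therefore arrange $u_K=u^\circ$ with $\omega=O(\mu_Ku^\circ)$. For large $K$, it follows that $|\Theta_k|=O(\mu_Ku^\circ)<r$ for all $k<K$, and that $d=O(\eta_K/(\mu_Ku^\circ))=o(1)$.

We have reached an entry state with all its inequalities strict, and every $\Theta_k$ lies in the interior of its support. No $g_k$ vanishes. With the signs held fixed, the final state therefore depends continuously on $(\Theta_0,\dots,\Theta_{K-1},\tau)$ near this choice.

Nearby runs stay in the region $u>-1$, where their samples are affine, so their final states are also flat. A small box of values of the $\Theta_k$ thus leads to entry states for all small $\tau$. This box, together with the prescribed signs and sample types, has positive probability. ∎

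### E. Main results

**Theorem 2** [Escape of the iterates]. Let Assumption 2 hold with $b\le c$. Apply (CR-SQN) to the problem $F_0$, starting from $x_0=x^\dagger=0$ and a diagonal $B_0$. Then, with positive probability,

$$\liminf_{k\to\infty}\ \frac{\|x_k\|^2}{k^{\min\{4c+b-a,\;c-b\}}}>0.$$

Moreover:

(a) If $a\le4c+b$, then $x_k$ does not converge to $x^\dagger$ in probability.

(b) If $a<4c+b$ and $b<c$, then $\|x_k\|\to\infty$ with positive probability.

(c) If $3c+2b\le a\le4c+b$ and $\Lambda>1$, then $\mathsf E\|x_k\|^2\asymp k^{4c+b-a}$.

*Proof.* Fix a large odd $K$, and apply Lemmas 5 and 6 with $\tau=0$ and $N=\infty$. With probability at least $P_0/2$, we have $u_k\ge\lambda R_k/2$ for all $k\ge K$. This gives the main claim, (a) and (b).

In case (c), $R_k^2=k^{4c+b-a}$, and Theorem 1(a) supplies the matching upper bound. ∎

Combining Theorems 1(b) and 2(a) answers our question.

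**Corollary 1** [Sharp threshold]. Let Assumption 2 hold with $b\le c$ and $a+b+c<1$. The iterates of (CR-SQN) converge to $x^\dagger$ in probability, for every problem satisfying Assumption 1 and every initialization, if and only if $a>4c+b$. In that case they also converge in mean square.

We turn to objective values. Fix $\rho$, the tuning, $x_0=0$ and a diagonal $B_0$. Let $\mathcal E_N$ be the supremum of $\mathsf Ef(x_N)-f^*$ over planar problems satisfying Assumption 1 with $L,\nu,\|x^\dagger\|\le1$.

**Theorem 3** [Exact rate]. Let Assumption 2 hold.

(a) We have $\mathcal E_N=\Omega(N^{-\kappa})$, where $\kappa=\min\{c,\ \max\{a-3c-b,\ b\}\}$.

(b) If $a\ge3c+2b$ and $\Lambda>1$, then

$$\mathcal E_N\asymp\mu_N+\frac{\gamma_N}{\mu_N^3\delta_N}.$$

(c) We always have $\kappa\le\frac15$, with equality only for $(a,b,c)=(\frac45,0,\frac15)$. For that triple and $\Lambda>1$, we have $\mathcal E_N\asymp N^{-1/5}$.

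*Proof.* (a) First consider the deterministic problem $f(u,v)=\frac{\mu_N}2(v-1)^2$. Here $u_k=0$, the matrices stay diagonal, and

$$v_{k+1}=(1-t_k)v_k+t_k\frac{\mu_N}{\mu_N+\mu_k},\qquad t_k=\gamma_k(H_k)_{22}(\mu_N+\mu_k).$$

For $k\le N$, we have $0<t_k=O(\gamma_k)$. Thus $t_k\le1$ beyond an index $k_1$ that does not depend on $N$, and $v_{k_1}=O(\mu_N)$. The fraction above is at most $\frac12$, so $v_N\le\frac12$ for large $N$. Hence $\mathcal E_N\ge\mu_N/8$. This proves (a) when $b>c$.

For $b\le c$, fix a large odd $K$ and take the problem $F_\tau$ with

$$\tau=\lambda\min_{K\le k\le N}\mu_kR_k\asymp\mu_NR_N.$$

Then $\tau\le\tau_0$ for large $N$. By Lemmas 5 and 6, with probability at least $P_0/2$,

$$f(x_N)-f^*\ge\tau u_N\ge\tfrac12\tau\lambda R_N\asymp N^{-\max\{a-3c-b,\;b\}}.$$

Replacing $F_\tau(x,\xi)$ by $t^2F_\tau(x/t,\xi)$ multiplies $x_k$, $\nu$ and $x^\dagger$ by $t$, and leaves $L$ and $B_k$ unchanged. A fixed $t=t(\rho)>0$ therefore puts these problems in the required class. The two lower bounds together prove (a).

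(b) Here $\kappa=\min\{c,a-3c-b\}$, so the lower bound matches Theorem 1(a).

(c) If $c<\frac15$, then $\kappa<\frac15$. If $c\ge\frac15$, Assumption 2 gives

$$0<a-3c-b\le1-4c-2b\le\tfrac15.$$

In particular $b<\frac1{10}$, and so $\kappa\le\frac15$. Equality forces $c=\frac15$, $b=0$ and $a=\frac45$. The last claim follows from (b). ∎

**Remark 1.** The probability supplied by Lemma 6 may be very small, and we make no claim about its size. Once an entry state is reached at a late time $K$, however, Lemma 5 shows that the failure persists with probability $1-O(1/K)$.

**Remark 2.** The problem in Theorem 2 depends only on $\rho$, while those in Theorem 3 also depend on the horizon $N$. Neither result contradicts the convergence of $f(x_k)$ proved in [1], since the escaping iterates approach the line of solutions while travelling along it.

## IV. EXAMPLES OF TUNING SEQUENCES

Table I applies the results to three tunings with $b=0$. Its entries follow from the theorems and are not simulation results. The upper bounds in the second row require $\Lambda>1$.

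| $(a,c)$ | Origin | Worst-case error | Iterates |
|---|---|---|---|
| $(0.75,\,0.24)$ | [1, Remark 1] | $\Theta(N^{-0.03})$ | can grow at least as fast as $k^{0.105}$ |
| $(0.80,\,0.20)$ | [1, Theorem 3] | $\Theta(N^{-0.20})$ | bounded in mean square, but can stay away from $x^\dagger$ |
| $(0.80,\,0.19)$ | above the threshold | $\Theta(N^{-0.19})$ | converge to $x^\dagger$ in mean square |

*TABLE I: Objective error and behavior of the iterates.*

The only triple with the best exponent lies exactly on the threshold, where selection fails. Lowering $c$ by any small amount restores selection and reduces the exponent by the same amount.

## V. CONCLUDING REMARKS

The BFGS matrices of CR-SQN can convert unbiased, bounded noise into a drift that overcomes vanishing regularization. This drift sets the threshold $a=4c+b$ for least-norm selection, and it makes the error term $\gamma_k/(\mu_k^3\delta_k)$ of [1] sharp when $a\ge3c+2b$.

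Some cases remain open. We have not determined the threshold when $b>c$, or the exact rate in general when $a<3c+2b$. Our samples are continuously differentiable and their mean has a Lipschitz gradient, as [1] requires, but the staircase gradients are not themselves Lipschitz. A common Lipschitz constant for all sampled gradients might allow a better threshold.

## REFERENCES

[1] F. Yousefian, A. Nedić, and U. V. Shanbhag, "Stochastic quasi-Newton methods for non-strongly convex problems: convergence and rate analysis," *IEEE Conference on Decision and Control*, 2016. arXiv:1603.04547.

[2] H. Attouch, "Viscosity solutions of minimization problems," *SIAM J. Optim.*, vol. 6, pp. 769–806, 1996.

[3] S. Kassing, S. Weissmann, and L. Döring, "Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization," arXiv:2505.11434, 2025.

[4] N. N. Schraudolph, J. Yu, and S. Günter, "A stochastic quasi-Newton method for online convex optimization," *AISTATS*, 2007.

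[5] A. Mokhtari and A. Ribeiro, "RES: regularized stochastic BFGS algorithm," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[6] R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, "A stochastic quasi-Newton method for large-scale optimization," *SIAM J. Optim.*, vol. 26, 2016.

[7] F. Yousefian, A. Nedić, and U. V. Shanbhag, "On stochastic and deterministic quasi-Newton methods for non-strongly convex optimization: asymptotic convergence and rate analysis," *SIAM J. Optim.*, vol. 30, 2020. arXiv:1710.05509.

[8] A. Jalilzadeh, A. Nedić, U. V. Shanbhag, and F. Yousefian, "A variable sample-size stochastic quasi-Newton method for smooth and nonsmooth stochastic convex optimization," arXiv:1804.05368.

[9] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[10] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *ICLR*, 2022.

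[11] K. Zhang, H. Wen, X. Li, and K. Lyu, "Fine-grained analysis of Adam's implicit bias near the minimizer manifold," arXiv:2612.00236, 2026.

[12] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
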